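\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}

\def\R{\mathbb{R}}
\def\baru{\bar{u}}
\def\barv{\bar{v}}
\def\cR{\mathcal{R}}
\def\cK{\mathcal{K}}
\def\nR{\nabla\cR}
\def\llog{\ell_{\log}}
\def\lexp{\ell_{\exp}}
\def\eps{\varepsilon}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{Gradient descent aligns depth-$L$ linear networks at rate $(\ln t)^{-1/L}$}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
This paper determines how fast gradient flow, and gradient descent with a small constant step size, align a linear network of depth $L\ge2$ whose initial risk is at most that of the zero predictor. For the logistic and exponential losses and every linearly separable data set, with margin $\gamma$:
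(i) each weight matrix equals $(\ln t/\gamma)^{1/L}$ times a fixed rank-$1$ matrix, plus a residual that converges;
(ii) the angle between the network's predictor and the maximum margin solution is $O((\ln t)^{-1/L})$;
(iii) if the support vectors do not span the input space, then from almost every such initialization the angle has exactly this order, and for $L\ge3$ the margin gap has order exactly $(\ln t)^{-2/L}$.
Depth therefore changes the exponent in the rate of margin maximization. On general separable data, prior work gave convergence of the direction without a rate. The hidden directions are also shown to converge for general strictly decreasing losses.
\end{abstract}

\section{Introduction}

On separable data, gradient descent with the logistic loss sends the weights to infinity, and the learned classifier is decided by the direction they take. For linear predictors, both this direction and the speed of approach are known \citep{soudry}. For deep linear networks, \citet{jt19} proved that the layers become rank-$1$ and aligned, and that their product tends in direction to the maximum margin solution $\baru$. Their margin theorem covers almost all data sets whose support vectors span the input space. It has no rate, and its gradient descent version uses decreasing step sizes. They asked for rates under constant step sizes, ideally rates that are sensitive to the architecture.

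This paper gives such rates. Let $L\ge2$ be the depth, $\gamma$ the maximum margin, $w=(W_L\cdots W_1)^\top$ the induced predictor, and $\lambda=(\ln t/\gamma)^{1/L}$. Under the same initialization assumption, the following hold for gradient flow and for gradient descent with a small constant step size.
\begin{itemize}
\item On \emph{every} separable data set, the unnormalized layers have an expansion
\[
W_k=\lambda\,\baru_k\baru_{k-1}^\top+A_k+o(1),
\]
with fixed matrices $A_k$ and fixed unit vectors $\baru_k$, where $\baru_0=\baru$.
\item The predictor satisfies $w/\|w\|=\baru+(\xi+o(1))/\lambda$, where the \emph{offset} $\xi$ lies in a cone determined by the support vectors.
\item If the support vectors do not span the input space, then $\xi\ne0$ for almost every initialization. If they do span it, then for almost all data $\xi=0$ and the angle to $\baru$ is $O(1/\ln t)$.
\end{itemize}

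For almost all data, the spanning assumption is thus the exact boundary between a rate that is independent of depth and one that deteriorates with depth. The slow case includes every data set with fewer points than dimensions. In that case, reaching a small angle $\theta$ takes time $\exp(\Theta(\theta^{-L}))$.

The cause is that the first layer retains an error of constant size orthogonal to $\baru$, while its norm grows only like $(\ln t)^{1/L}$. The proofs must show that this error converges on all data sets, including degenerate ones. They must also show that it almost never vanishes in the non-spanning case, even though the non-support points act on it.

Sections~\ref{sec:related} and~\ref{sec:notation} discuss related work and fix the setting. Section~\ref{sec:gf} treats gradient flow, Section~\ref{sec:gd} treats gradient descent, and Section~\ref{sec:future} lists open problems. Complete proofs are in the appendices.

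\subsection{Related work}\label{sec:related}

For $L=1$, \citet{soudry} show that the angle to $\baru$ is $O(1/\ln t)$ for almost all data and $O(\ln\ln t/\ln t)$ for all data, and that the margin gap is $O(1/\ln t)$. On degenerate data their expansion contains unbounded iterated logarithms, in contrast with the convergent residuals found here for $L\ge2$. \citet{jdst} relate the limiting direction of a linear predictor to the regularization path for general convex losses.

For deep linear networks, \citet{gunasekar} obtain the maximum margin direction assuming that the risk vanishes and the gradients converge in direction. \citet{jt19} remove these assumptions. \citet{jt20} then remove the condition on the support vectors for gradient flow, and prove that every normalized layer converges under the logistic and exponential losses. For smooth homogeneous networks whose risk is already small, \citet{lyu} allow constant step sizes. They show that limit directions are KKT points of the margin problem, that the risk is $\Theta(1/(t(\ln t)^{2-2/L}))$, and that the norm is $\Theta((\ln t)^{1/L})$. \citet{cai} prove directional convergence of gradient descent from small risk for a wider class of networks. The limiting direction and the orders of the risk and norm are therefore known, but these results give no rate for the direction or the margin.

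The closest work on rates is by \citet{nacson}. Under additional hypotheses, they find for deep linear networks the same asymptotic margin rate as for one layer, which suggests that depth matters only marginally. Theorem~\ref{thm:main} confirms the rate $1/\ln t$ for generic spanning support vectors. Theorem~\ref{thm:lower} shows that for $L\ge3$ it fails whenever the support vectors do not span.

Several tools are borrowed. The conservation law for adjacent layers is due to \citet{arora} and \citet{du}. Its use for alignment, and the idea of tracking the part of $W_1$ orthogonal to $\baru$, come from \citet{jt19}. The splitting of the support vectors in Lemma~\ref{lem:phi} follows \citet{jt19b}. The convexity comparisons adapt one-layer arguments of \citet{jdst} and \citet{jt21}, and convergence of the offset ends with the argument of \citet{opial}.

\subsection{Notation, setting, and assumptions}\label{sec:notation}

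The data are $z_i=y_ix_i\in\R^d$ for $1\le i\le n$, with $y_i=\pm1$ and $\|x_i\|\le1$. They are separable: $\gamma:=\max_{\|u\|=1}\min_i\ip{u}{z_i}>0$, with maximizer $\baru$. The support vectors are indexed by $S:=\{i:\ip{\baru}{z_i}=\gamma\}$. The optimality conditions for $\baru$ give a probability vector $\bar q$ on $S$ with
\begin{equation}\label{eq:kkt}
\sum_{i\in S}\bar q_iz_i=\gamma\baru .
\end{equation}
Let $\Pi$ be the orthogonal projection onto $\baru^\perp$.

The network $W=(W_L,\ldots,W_1)$ has $L\ge2$ layers $W_k\in\R^{d_k\times d_{k-1}}$, with $d_0=d$, $d_L=1$, and arbitrary hidden widths. For a matrix, $\|\cdot\|$ is the spectral norm and $\|\cdot\|_*$ the nuclear norm, while $\|W\|^2:=\sum_k\|W_k\|_F^2$. Put
\[
b_k:=(W_L\cdots W_{k+1})^\top,\qquad b_L:=1,\qquad w:=b_0,\qquad \sigma:=\|W_L\|.
\]
The risk is $\cR(W)=\cR(w)=\frac1n\sum_i\ell(\ip{w}{z_i})$. For $g\in\R^d$, let $F(W,g)$ be the gradient of $W\mapsto\ip{w}{g}$. Then
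\[
F_k(W,g)=b_k(W_{k-1}\cdots W_1g)^\top,\qquad \nR(W)=F(W,\nR(w)).
\]
Gradient flow solves $\dot W=-\nR(W)$, and gradient descent iterates $W(t+1)=W(t)-\eta_t\nR(W(t))$. The following two assumptions are those of \citet{jt19}.

\begin{assumption}\label{ass:loss}
The loss is $C^1$ with $\ell'<0$, and it tends to $\infty$ at $-\infty$ and to $0$ at $+\infty$.
\end{assumption}
\begin{assumption}\label{ass:init}
$W(0)$ is not a critical point, and $\cR(W(0))\le\ell(0)$.
\end{assumption}

The main examples are $\lexp(x)=e^{-x}$ and $\llog(x)=\ln(1+e^{-x})$.

Fix $B\ge\|W(0)\|$. In the lemmas and their proofs, the positive constants $c,C$ and those implicit in $O(\cdot)$, $\lesssim$ and $\asymp$ depend only on the data, the loss, the architecture, $B$, and an upper bound on the step sizes. The same is true of a threshold $\sigma_0>\max\{B,2\}$, which is enlarged finitely many times. The asymptotic statements in the theorems concern a fixed trajectory as $t\to\infty$.

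\section{Results for gradient flow}\label{sec:gf}

Two known facts are used. First, gradient flow conserves
\[
\Delta_k:=W_kW_k^\top-W_{k+1}^\top W_{k+1},\qquad 1\le k<L,
\]
because $F_kW_k^\top=W_{k+1}^\top F_{k+1}$ \citep{arora,du}. In particular $\|\Delta_k\|_*\le B^2$. Second, under Assumptions~\ref{ass:loss} and~\ref{ass:init}, $\cR(W)\to0$ and $\sigma\to\infty$ \citep{jt19}.

\subsection{Convergence of the hidden directions}

For general losses, the alignment theorem of \citet{jt19} compares each layer with its current top singular vectors, which might keep moving. The first result shows that the hidden ones converge.

\begin{theorem}\label{thm:general}
Under Assumptions~\ref{ass:loss} and~\ref{ass:init}, gradient flow has the following properties.
\begin{itemize}
\item There are fixed unit vectors $\baru_1,\ldots,\baru_{L-1}$ and $\baru_L=1$ such that
\[
W_k=\sigma\baru_k\baru_{k-1}^\top+O(1)\quad(2\le k\le L),\qquad W_1=\sigma\baru_1\frac{w^\top}{\|w\|}+O(1).
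\]
\item Suppose $\ell$ is convex, and let $\bar w(\rho)$ minimize $\cR$ over linear predictors of norm at most $\rho$. If $\bar w(\rho)/\rho\to u_*$ as $\rho\to\infty$, then $w/\|w\|\to u_*$.
\end{itemize}
\end{theorem}

The proof rests on two lemmas. In place of singular vectors they use
\[
u_k:=\frac{b_k}{\|b_k\|},\qquad P_k:=I-u_ku_k^\top,\qquad \sigma_k:=\frac{\|b_{k-1}\|}{\|b_k\|},\qquad E_k:=P_kW_k ,
\]
where $u_k,P_k$ are defined for $0\le k\le L$ and $\sigma_k,E_k$ for $1\le k\le L$. The \emph{effective first layer} is
\[
r:=W_1^\top u_1=\frac{w}{\|b_1\|}=\sigma_1u_0 .
\]

\begin{lemma}\label{lem:static}
Suppose $\|\Delta_k\|_*\le D$ for all $k$. Then $|\|W_k\|_F^2-\sigma^2|\le LD$. If $\sigma\ge\sigma_0$, then all $b_k$ are nonzero and
\[
W_k=\sigma_ku_ku_{k-1}^\top+E_k,\qquad \sigma_k=\sigma+O(1/\sigma),\qquad E_k=O(1),\qquad E_ku_{k-1}=O(1/\sigma).
\]
The constants and the threshold needed here depend only on $L$ and $D$.
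\end{lemma}

\begin{lemma}\label{lem:velocity}
In the setting of Lemma~\ref{lem:static} with $\sigma\ge\sigma_0$, let $W$ move with velocity $\dot W=F(W,g)+e$, for any $g$ and $e$. Then for $1\le k\le L$,
\[
\|\dot u_k\|\lesssim\sigma^{L-4}\|g\|+\sigma^{L-3}\|P_0g\|+\|e\|/\sigma,\qquad
\dot r=\|b_1\|g+O(\|\dot u_1\|+\|e\|).
\]
\end{lemma}

As in the perceptron proof, separability forces $\ip{r}{\baru}$ to grow at speed $\sigma^{L-1}\|g\|$. The hidden directions move more slowly by a factor $\sigma^2$, so their remaining path length is $O(1/\sigma)$.

\subsection{Rates of convergence to the maximum margin solution}

For the rest of this section the loss is $\lexp$ or $\llog$. Define
\[
\cK:=\{\xi\in\baru^\perp:\ip{\xi}{z_i}\ge0\text{ for all }i\in S\},\qquad
\phi(v):=\ln\Big(\frac1n\sum_{i\in S}e^{-\ip{v}{z_i}}\Big)\quad(v\in\baru^\perp),
\]
and $\phi_*:=\inf\phi$. The main theorem places no condition on the data beyond separability.

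\begin{theorem}\label{thm:main}
Under Assumption~\ref{ass:init}, for $\lexp$ and $\llog$, there are unit vectors $\baru_1,\ldots,\baru_{L-1}$, matrices $A_1,\ldots,A_L$, and an offset $\xi\in\cK$ such that the following hold, with $\baru_0=\baru$, $\baru_L=1$ and $\lambda=(\ln t/\gamma)^{1/L}$.
\begin{itemize}
\item The risk satisfies
\[
\cR(W)=\frac{1+o(1)}{L\gamma^{2/L}\,t\,(\ln t)^{2-2/L}}.
\]
\item For $1\le k\le L$,
\[
W_k=\lambda\,\baru_k\baru_{k-1}^\top+A_k+o(1),
\]
where $\baru_k^\top A_k\baru_{k-1}=0$ and $A_1^\top\baru_1=\xi$.
\item The predictor satisfies
\[
\frac{w}{\|w\|}=\baru+\frac{\xi+o(1)}{\lambda}.
\]
\item If $\cK=\{0\}$, then $\Pi w$ converges to the unique minimizer $\barv$ of $\phi$, and $w/\|w\|=\baru+(\gamma\barv+o(1))/\ln t$.
\end{itemize}
\end{theorem}

The last case contains the setting of \citet{jt19}, who show that $\cK=\{0\}$ for almost all data sets whose support vectors span $\R^d$. The expansion also gives rates for alignment, for the margin of the predictor, and for the margin normalized by all the layer norms.

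\begin{corollary}\label{cor:margin}
In the setting of Theorem~\ref{thm:main}, $W_k/\|W_k\|_F=\baru_k\baru_{k-1}^\top+(A_k+o(1))/\lambda$, and
\begin{align*}
\gamma-\min_i\frac{\ip{w}{z_i}}{\|w\|}&=\frac{\gamma\|\xi\|^2+o(1)}{2\lambda^2}+O\Big(\frac1{\ln t}\Big),\\
\gamma-\min_i\frac{\ip{w}{z_i}}{\prod_k\|W_k\|_F}&=\frac{\gamma\sum_k\|A_k\|_F^2+o(1)}{2\lambda^2}+O\Big(\frac1{\ln t}\Big).
\end{align*}
\end{corollary}

Two more lemmas lead to Theorem~\ref{thm:main}. The first concerns only the data. It is needed because $\phi$ may fail to attain its infimum.

\begin{lemma}\label{lem:phi}
The infimum $\phi_*$ is finite, and there are $\barv,\zeta_0\in\baru^\perp$ with $\phi(\barv+a\zeta_0)\le\phi_*+Ce^{-a}$ for all $a\ge0$. Everywhere on $\baru^\perp$,
\[
c\min\{1,\phi-\phi_*\}\le\|\nabla\phi\|\le\sqrt{2(\phi-\phi_*)}.
\]
If $\cK=\{0\}$, then $\phi$ is coercive and $\barv$ is its unique minimizer.
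\end{lemma}

For the second, define
\[
s=s(w):=\frac1n\sum_{i=1}^ne^{-\ip{w}{z_i}},\qquad q_i:=\frac{e^{-\ip{w}{z_i}}}{ns},\qquad \mu:=\sum_{i=1}^nq_iz_i .
\]
The symbol $\eps$ stands for any scalar, vector or matrix of norm at most $Ce^{-c\sigma^L}$. It may change between occurrences, and it absorbs powers of $\sigma$.

\begin{lemma}\label{lem:late}
Once $\sigma$ reaches $\sigma_0$, it increases strictly, and
\begin{gather*}
\Pi r=O(1),\qquad u_0=\baru+O(1/\sigma),\qquad u_k=\baru_k+O(\sigma^{-3/2})\quad(k\ge1),\\
q_i=\eps\quad(i\notin S),\qquad \phi(\Pi w)=\phi_*+O(1/\sigma),\qquad \mu=\gamma\baru+O(\sigma^{-1/2}).
\end{gather*}
Moreover, $\Pi r$ converges to some $\xi\in\cK$.
\end{lemma}

The idea is to use $\sigma$ as the clock. Convexity of $\ln s$ shows that the distance from $\Pi r$ to any point of $\cK$ is nonincreasing, up to an error which is integrable because $L\ge2$. So $\Pi r$ is bounded, and the non-support points become negligible. Then $\Pi w$ follows a perturbed gradient flow on $\phi$. This keeps $\phi(\Pi w)$ bounded, which forces the limit points of $\Pi r$ into $\cK$.

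\subsection{A matching lower bound}

\begin{theorem}\label{thm:lower}
Let the loss be $\lexp$ or $\llog$, and suppose the support vectors do not span $\R^d$. Then $\xi\ne0$ for Lebesgue almost every $W(0)$ satisfying Assumption~\ref{ass:init}. For these initializations,
\[
\Big\|\frac{w}{\|w\|}-\baru\Big\|\sim\|\xi\|\Big(\frac{\gamma}{\ln t}\Big)^{1/L},
\qquad\text{and, if }L\ge3,\qquad
\gamma-\min_i\frac{\ip{w}{z_i}}{\|w\|}\sim\frac{\gamma\|\xi\|^2}{2}\Big(\frac{\gamma}{\ln t}\Big)^{2/L}.
\]
\end{theorem}

Together with Corollary~\ref{cor:margin}, this shows that the one-layer margin rate $O(1/\ln t)$ holds on all data at depth $2$, and at no greater depth.

The full data set may span $\R^d$ here, so no input direction of $W_1$ need be frozen. The proof perturbs $W_1$ at a late time in a direction orthogonal to the support vectors, and shows that $\xi$ responds monotonically. The perturbation reaches the other layers only through negligible terms, but training could amplify these. The next lemma limits the amplification to the growth of $\sigma$, which is just enough to keep $u_1$ in place.

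\begin{lemma}\label{lem:hessian}
Along the trajectory, for $\sigma\ge\sigma_0$,
\[
\nabla^2\cR(W)\succeq-\gamma s\sigma^{L-2}(1+C\sigma^{-1/2})I,\qquad
\dot\sigma/\sigma=\gamma s\sigma^{L-2}(1+O(\sigma^{-1/2})).
\]
Hence if $\sigma(t_1)\ge\sigma_0$ and $t_2\ge t_1$, the Jacobian of the map $W(t_1)\mapsto W(t_2)$ has norm at most $C\sigma(t_2)/\sigma(t_1)$.
\end{lemma}

\section{Results for gradient descent}\label{sec:gd}

The expansions carry over to any bounded, nonsummable step sizes that give sufficient decrease.

\begin{assumption}\label{ass:step}
The step sizes satisfy $0<\eta_t\le\bar\eta<\infty$ and $\tau_t:=\sum_{j<t}\eta_j\to\infty$, and
\begin{equation}\label{eq:descent}
\cR(W(t+1))\le\cR(W(t))-\frac{\eta_t}{2}\|\nR(W(t))\|^2 .
\end{equation}
\end{assumption}

\citet{jt19} verify these properties for their decreasing step sizes. For the two main losses the decrease is unnecessary, because the risk falls exponentially in $\sigma^L$ while the derivatives of the network grow only polynomially in $\sigma$.

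\begin{lemma}\label{lem:constant}
For $\lexp$ and $\llog$ there is $\eta_0=\eta_0(L,n,\gamma,B)>0$ with the following property. If $\|W(0)\|\le B$ and $\cR(W(0))\le\ell(0)$, then every constant step size $\eta\in(0,\eta_0]$ satisfies Assumption~\ref{ass:step}, and $\eta\|\nabla^2\cR(W(t))\|\le1/2$ for all $t$.
\end{lemma}

\begin{theorem}\label{thm:gd}
Under Assumptions~\ref{ass:loss}, \ref{ass:init} and~\ref{ass:step}, gradient descent satisfies $\cR(W(t))\to0$, $\sigma\to\infty$, and the conclusions of Theorem~\ref{thm:general}. For $\lexp$ and $\llog$, it also satisfies the conclusions of Theorem~\ref{thm:main} and Corollary~\ref{cor:margin}, with $\tau_t$ in place of $t$ in the rates. In particular, these hold with $\tau_t=\eta t$ for every constant step size $\eta\le\eta_0$.
\end{theorem}

\begin{theorem}\label{thm:gdlower}
Let the loss be $\lexp$ or $\llog$, and suppose the support vectors do not span $\R^d$. Fix $B$ and a constant step size $\eta\le\eta_0(L,n,\gamma,B)$. Then the conclusions of Theorem~\ref{thm:lower} hold for gradient descent from almost every $W(0)$ that satisfies $\|W(0)\|\le B$ and Assumption~\ref{ass:init}.
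\end{theorem}

Theorem~\ref{thm:gd} can be started from any iterate. It therefore also covers a run with a large step size, provided the run eventually satisfies Assumption~\ref{ass:init} and \eqref{eq:descent}. The proofs join the iterates by line segments. Late steps have length $\eps$, so this polygon solves the flow equation up to an error that the flow proofs already allow.

\section{Summary and future directions}\label{sec:future}

On any separable data set, each layer of a deep linear network trained with the logistic or exponential loss is a fixed rank-$1$ matrix scaled by $(\ln t/\gamma)^{1/L}$, plus a convergent residual. The residual of the first layer sets the speed of margin maximization. Some questions remain.

\paragraph{The offset.} The results do not express $\xi$ in terms of the initialization. It would be useful to know how small it is under small initialization. Theorem~\ref{thm:lower} also leaves open whether $\xi\ne0$ on the null set of data whose support vectors span $\R^d$ although $\cK\ne\{0\}$.

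\paragraph{Early training and nonlinear networks.} The rates here are asymptotic, and the time needed to reach this regime is not estimated. Homogeneous nonlinear networks have the same norm growth $(\ln t)^{1/L}$, so bounded residuals might slow them in the same way. The present proofs rely on the matrix conservation law and do not show this.

\appendix

\section{Omitted proofs from Section~\ref{sec:gf}}\label{app:gf}

\begin{proof}[Proof of Lemma~\ref{lem:static}]
The first claim follows from $\operatorname{tr}\Delta_k=\|W_k\|_F^2-\|W_{k+1}\|_F^2$. For the rest, use downward induction on the statement
\[
b_k\ne0\qquad\text{and}\qquad W_kW_k^\top=\sigma^2u_ku_k^\top+O(1),
\]
which is trivial for $k=L$. Given it for $k$, we have $\sigma_k^2=\|W_k^\top u_k\|^2=\sigma^2+O(1)>0$. Thus $b_{k-1}\ne0$ and $W_k^\top u_k=\sigma_ku_{k-1}$, which gives the decomposition of $W_k$. Also
\[
E_kE_k^\top=P_kW_kW_k^\top P_k=O(1),\qquad \sigma_kE_ku_{k-1}=P_kW_kW_k^\top u_k=O(1).
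\]
Finally, $W_k^\top W_k=\sigma_k^2u_{k-1}u_{k-1}^\top+E_k^\top E_k$. If $k\ge2$, adding $\Delta_{k-1}$ gives the statement for $k-1$.
\end{proof}

Note for later use that $\|b_k\|=\prod_{j>k}\sigma_j=\sigma^{L-k}(1+O(\sigma^{-2}))$.

\begin{proof}[Proof of Lemma~\ref{lem:velocity}]
The derivative of $u_k$ is linear in $\dot W$. The term $e$ contributes $O(\sigma^{L-k-1}\|e\|)$ to $\dot b_k$, hence $O(\|e\|/\sigma)$ to $\dot u_k$. So for the first claim assume $e=0$.

Let $a_0=g$ and $a_k=W_ka_{k-1}$, so that $\|a_k\|\lesssim\sigma^k\|g\|$. Since
\[
P_ka_k=E_ku_{k-1}\ip{u_{k-1}}{a_{k-1}}+E_kP_{k-1}a_{k-1},
\]
induction gives $\|P_ka_k\|\lesssim\sigma^{k-2}\|g\|+\|P_0g\|$ for $k\ge1$.

Next, $\dot b_k=W_{k+1}^\top\dot b_{k+1}+\|b_{k+1}\|^2a_k$ and $\dot u_k=P_k\dot b_k/\|b_k\|$. The vector $\dot b_{k+1}$ is $\|b_{k+1}\|\dot u_{k+1}$ plus a multiple of $u_{k+1}$. We have $P_kW_{k+1}^\top u_{k+1}=0$, and $W_{k+1}^\top\dot u_{k+1}=E_{k+1}^\top\dot u_{k+1}$ because $\dot u_{k+1}\perp u_{k+1}$. Therefore
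\[
\sigma_{k+1}\dot u_k=P_kE_{k+1}^\top\dot u_{k+1}+\|b_{k+1}\|P_ka_k ,
\]
and so
\[
\|\dot u_k\|\lesssim\|\dot u_{k+1}\|/\sigma+\sigma^{L-4}\|g\|+\sigma^{L-k-2}\|P_0g\|.
\]
Downward induction from $\dot u_L=0$ proves the first claim. For the second, differentiating $r=W_1^\top u_1$ gives $\dot r=\|b_1\|g+e_1^\top u_1+E_1^\top\dot u_1$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:general}]
Let $g=-\nR(w)$, a positive combination of the $z_i$. Besides the bound on $\Delta_k$ and $\sigma\to\infty$, the first claim uses only
\begin{equation}\label{eq:weak}
\dot W=F(W,g)+O(\sigma^{L-2}\|g\|),\qquad \ip{g}{\baru}\ge\gamma\|g\| .
\end{equation}
The error term is zero for the flow, and is included for use with gradient descent.

By Lemma~\ref{lem:velocity}, $\|\dot u_k\|\lesssim\sigma^{L-3}\|g\|$ for $k\ge1$, and $\dot r=\|b_1\|g+O(\sigma^{L-2}\|g\|)$. Put $p=\ip{r}{\baru}$. For large $t$,
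\[
\dot p\gtrsim\sigma^{L-1}\|g\|\gtrsim\|\dot r\|.
\]
Since $p\le\|r\|=\sigma_1\to\infty$, integration shows that eventually $p\asymp\sigma$. Hence $\|\dot u_k\|\lesssim\dot p/p^2$. It follows that $u_k$ has a limit $\baru_k$, and that $\|u_k-\baru_k\|\lesssim1/p\lesssim1/\sigma$ for large $t$. Lemma~\ref{lem:static} now gives the first claim.

If $\ell$ is convex, then $\ip{g}{\bar w(\|w\|)-w}\ge\cR(w)-\cR(\bar w(\|w\|))\ge0$. Dividing by $\|w\|\to\infty$ gives
\begin{equation}\label{eq:path}
\ip{g}{u_0-u_*}\le o(1)\|g\|.
\end{equation}
Thus $\frac{d}{dt}(\|r\|-\ip{r}{u_*})=\ip{\dot r}{u_0-u_*}\le o(1)\dot p$. Integrating, $\|r\|-\ip{r}{u_*}\le o(p)=o(\|r\|)$. As $\|u_*\|\le1$, this gives $u_0\to u_*$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:phi}]
Let $S_0=\{i\in S:\ip{\xi}{z_i}=0\text{ for all }\xi\in\cK\}$. By \eqref{eq:kkt}, $S_0$ contains the support of $\bar q$. Summing suitable elements of $\cK$ gives $\zeta_0\in\cK$ with $\ip{\zeta_0}{z_i}\ge1$ for all $i\in S\setminus S_0$. Let $V=\operatorname{span}\{\Pi z_i:i\in S_0\}$, and define $\phi_0$ like $\phi$ but with the sum over $S_0$. Then $\phi_0(v)$ depends only on the projection $v_V$ of $v$ onto $V$.

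Suppose $v\in V$ has $\ip{v}{z_i}\ge0$ for all $i\in S_0$. Then $v+a\zeta_0\in\cK$ for large $a$, so these inner products all vanish, and $v=0$. By compactness, $\max_{i\in S_0}\ip{-v}{z_i}\ge c\|v\|$ on $V$, and hence
\begin{equation}\label{eq:coercive}
\phi_0(v)\ge c\|v_V\|-\ln n .
\end{equation}
The second derivative of $\phi_0$ in a direction $v\in V$ is the variance of $\ip{v}{z_i}$ under positive weights on $S_0$. If it vanishes, then $\ip{v}{z_i}$ is constant on $S_0$. The constant is $0$ by \eqref{eq:kkt}, so $v=0$. Thus $\phi_0$ is strictly convex on $V$, with a unique minimizer $\barv$ there. Since $\phi\ge\phi_0$ and $e^{\phi(\barv+a\zeta_0)}\le e^{\phi_0(\barv)}+Ce^{-a}$, we get $\phi_*=\phi_0(\barv)$ and the first claim. If $\cK=\{0\}$, then $S_0=S$, and $V=\baru^\perp$ because $V^\perp\cap\baru^\perp\subset\cK$. This gives the last claim.

The upper bound on $\|\nabla\phi\|$ holds because $\nabla^2\phi\preceq I$. For the lower bound, it suffices to show that $\phi-\phi_*\lesssim\|\nabla\phi\|$ whenever $\|\nabla\phi\|$ is below a small constant. Let $\nu=1-e^{\phi_0-\phi}$ be the softmax weight of $S\setminus S_0$. Then $\nu\le-\ip{\nabla\phi}{\zeta_0}\lesssim\|\nabla\phi\|$, so we may assume $\nu\le1/2$. Consequently
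\[
\phi-\phi_0\le2\nu\lesssim\|\nabla\phi\|,\qquad \|\nabla\phi_0\|\le\|\nabla\phi\|+2\nu\lesssim\|\nabla\phi\|.
\]
By \eqref{eq:coercive} and convexity,
\[
c\|v_V-\barv\|-C\le\phi_0(v)-\phi_*\le\|\nabla\phi_0(v)\|\,\|v_V-\barv\|.
\]
When $\|\nabla\phi_0(v)\|\le c/2$, this forces $\|v_V-\barv\|=O(1)$, and then $\phi_0-\phi_*\lesssim\|\nabla\phi\|$.
\end{proof}

From here on the loss is $\lexp$ or $\llog$. Both satisfy $0<\ell''\le|\ell'|\le\ell$ and $|\ell'|\ge\ell/(1+\ell)$. When $\cR(W)\le\ell(0)\le1$, each individual loss is at most $n$. So in the setting of Lemma~\ref{lem:static} with $\sigma\ge\sigma_0$,
\begin{equation}\label{eq:gradlower}
\|\nR(W)\|\ge\|b_1\|\,\|\nR(w)\|\ge\frac{\gamma\sigma^{L-1}}{2(n+1)}\cR(W).
\end{equation}

\begin{lemma}\label{lem:approx}
Along gradient flow, whenever $\sigma\ge\sigma_0$,
\begin{equation}\label{eq:approx}
s=\eps,\qquad \cR(W)=s(1+\eps),\qquad -\nR(w)=s(\mu+\eps),\qquad \dot W=s\big(F(W,\mu)+\eps\big).
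\end{equation}
\end{lemma}
\begin{proof}
We have $-\frac{d}{dt}\cR(W)=\|\nR(W)\|\,\|\dot W\|\ge\|\nR(W)\|\,|\dot\sigma|$. By \eqref{eq:gradlower}, $\frac{d}{dt}\ln\cR\le-c|\frac{d}{dt}\sigma^L|$ while $\sigma\ge\sigma_0$. Integrating from the most recent time at which $\sigma=\sigma_0$ gives $\cR=\eps$. Hence every $e^{-\ip{w}{z_i}}$ is $\eps$, and each of $\ell$, $-\ell'$ and $\ell''$ at $\ip{w}{z_i}$ equals $e^{-\ip{w}{z_i}}(1+\eps)$. All four claims follow.
\end{proof}

The next three proofs apply to any continuous, piecewise $C^1$ curve with $\|W(0)\|\le B$, $\|\Delta_k\|_*=O(1)$, $\sigma\to\infty$, and \eqref{eq:approx}.

\begin{proof}[Proof of Lemma~\ref{lem:late}]
\emph{Step 1: change of clock.} Since $s=\eps$, we have $\min_i\ip{w}{z_i}\ge c\sigma^L$, while $\|w\|\lesssim\sigma^L$. Thus $\ip{w}{\mu}\asymp\sigma^L$. By \eqref{eq:kkt}, also $\alpha:=\ip{w}{\baru}\asymp\sigma^L$. The last layer gives
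\begin{equation}\label{eq:sigmadot}
\sigma\dot\sigma=s(\ip{w}{\mu}+\eps),
\end{equation}
so $\dot\sigma>0$ and $\kappa:=s/\dot\sigma\asymp\sigma^{1-L}$. The curve therefore crosses the level $\sigma_0$ exactly once, at a point where $W=O(1)$. From then on, use $\sigma$ as the parameter and write a prime for $d/d\sigma$. We have $W'=F(W,\kappa\mu)+\eps=O(1)$, and Lemma~\ref{lem:velocity} gives
\begin{equation}\label{eq:primes}
\|u_k'\|\lesssim\sigma^{-3}+\sigma^{-2}\|P_0\mu\|\quad(k\ge1),\qquad r'=\kappa\|b_1\|\mu+O(\sigma^{-2}).
\end{equation}
The non-support points satisfy $\ip{\baru}{z_i}\ge\gamma+c$, and $\phi$ is bounded below. So for $v\in\baru^\perp$,
\begin{equation}\label{eq:support}
\ln s(\alpha\baru+v)\ge-\gamma\alpha+\phi(v),\qquad\text{with equality up to $\eps$ if }\|v\|=O(\sigma^{L-1}).
\end{equation}

\emph{Step 2: $\Pi r$ is bounded.} Fix any $\chi\in\cK$. In this step only, constants may depend on $\chi$. Let
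\[
y=\chi+\sigma^{1-L}(\barv+\zeta_0\ln\sigma),\qquad v=\|b_1\|y .
\]
Then $\|v\|=O(\sigma^{L-1})$. Adding an element of $\cK$ does not increase $\phi$, the function $\phi$ is $1$-Lipschitz, and $\|b_1\|\sigma^{1-L}=1+O(\sigma^{-2})$. So Lemma~\ref{lem:phi} gives $\phi(v)\le\phi_*+C/\sigma$. The function $\ln s$ is convex, with gradient $-\mu$ at $w$. By \eqref{eq:support},
\[
\ip{\Pi w-v}{\mu}\le\ln s(\alpha\baru+v)-\ln s(w)\le\phi(v)-\phi(\Pi w)+\eps\le C/\sigma .
\]
Let $Q=\|\Pi r-y\|^2$. Using \eqref{eq:primes}, $y'=O(\sigma^{-L}\ln\sigma)$ and $L\ge2$,
\[
Q'=2\kappa\ip{\Pi w-v}{\mu}+2\ip{\Pi r-y}{O(\sigma^{-2})-y'}\le C\,\frac{\ln\sigma}{\sigma^2}\,(1+Q).
\]
Thus $\ln(1+Q)+C\int_\sigma^\infty x^{-2}\ln x\,dx$ is nonnegative and nonincreasing, so $Q$ is bounded and converges. Taking $\chi=0$ gives $\Pi r=O(1)$. Since $y\to\chi$, we also get that
\begin{equation}\label{eq:fejer}
\|\Pi r-\chi\|\ \text{converges for every }\chi\in\cK .
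\end{equation}
It follows that $\Pi w=O(\sigma^{L-1})$, and that $u_0=\baru+O(1/\sigma)$ because $\alpha>0$. As in \eqref{eq:support}, $q_i=\eps$ for $i\notin S$, and therefore
\begin{equation}\label{eq:mu}
\mu=\gamma\baru-\nabla\phi(\Pi w)+\eps .
\end{equation}

\emph{Step 3: $\phi(\Pi w)$ approaches $\phi_*$.} Since $W'=O(1)$, we have $\|b_1\|'=O(\sigma^{L-2})$. Differentiating $\Pi w=\|b_1\|\Pi r$ gives
\[
(\Pi w)'=-\kappa\|b_1\|^2\nabla\phi(\Pi w)+O(\sigma^{L-2}).
\]
So $h:=\phi(\Pi w)-\phi_*$ satisfies
\[
h'\le-c\sigma^{L-1}\|\nabla\phi\|^2+C\sigma^{L-2}\|\nabla\phi\| .
\]
Let $\Lambda\ge\sigma_0$ be a large constant. If $\sigma\ge\Lambda$ and $h\ge\Lambda/\sigma$, then $\|\nabla\phi\|\ge c\Lambda/\sigma$ by Lemma~\ref{lem:phi}. The negative term then dominates, and with a constant $c$ independent of $\Lambda$,
\[
(h-\Lambda/\sigma)'\le-c\Lambda^2\sigma^{L-3}+\Lambda/\sigma^2\le-1/\sigma .
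\]
At $\sigma=\Lambda$ we have $h=O(1)$, and $\int d\sigma/\sigma$ diverges. Hence $h-\Lambda/\sigma$ becomes nonpositive before $\sigma$ exceeds some constant, and it cannot become positive again. After enlarging $\sigma_0$, we have $h=O(1/\sigma)$.

Lemma~\ref{lem:phi} and \eqref{eq:mu} now give $\mu=\gamma\baru+O(\sigma^{-1/2})$. Thus $P_0\mu=O(\sigma^{-1/2})$, and \eqref{eq:primes} yields
\begin{equation}\label{eq:ufast}
\|u_k'\|\lesssim\sigma^{-5/2}\qquad(k\ge1).
\end{equation}
Integrating gives $u_k=\baru_k+O(\sigma^{-3/2})$.

\emph{Step 4: $\Pi r$ converges.} For $i\in S$, we have $-\ip{\Pi w}{z_i}\le\phi(\Pi w)+\ln n\le C$, so $\ip{\Pi r}{z_i}\ge-C\sigma^{1-L}$. Hence any limit point $\xi$ of the bounded curve $\Pi r$ lies in $\cK$. By \eqref{eq:fejer}, $\|\Pi r-\xi\|$ converges, and its limit must be $0$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
By Lemmas~\ref{lem:static} and~\ref{lem:late},
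\begin{equation}\label{eq:F}
F_k(W,\mu)=\gamma\sigma^{L-1}\big(u_ku_{k-1}^\top+O(\sigma^{-1/2})\big).
\end{equation}
Let $Y=1/s$, which tends to infinity. Since $\dot s=-s\ip{F(W,\mu)}{\dot W}$, equation \eqref{eq:approx} gives
\[
\dot Y=\|F(W,\mu)\|^2+\eps\sim L\gamma^2\sigma^{2L-2}.
\]
Moreover $\alpha=\|w\|\ip{u_0}{\baru}=\sigma^L(1+O(\sigma^{-2}))$, so \eqref{eq:support} and $L\ge2$ give
\begin{equation}\label{eq:lnY}
\ln Y=\gamma\alpha+O(1)=\gamma\sigma^L(1+O(\sigma^{-2})).
\end{equation}
Hence $\dot Y\sim L\gamma^{2/L}(\ln Y)^{2-2/L}$, and the derivative of $Y(\ln Y)^{2/L-2}$ tends to $L\gamma^{2/L}$. Integration gives $Y\sim L\gamma^{2/L}t(\ln Y)^{2-2/L}$, so $\ln Y=\ln t+O(\ln\ln t)$. This proves the first claim. Substituting into \eqref{eq:lnY},
\[
\sigma=\lambda+O(\lambda^{-1}+\lambda^{1-L}\ln\lambda)=\lambda+o(1).
\]

Since $P_kF_k=0$, equation \eqref{eq:ufast} gives $E_k'=P_k'W_k+P_kW_k'=O(\sigma^{-3/2})$. So $E_k$ has a limit $\bar E_k$, and $\baru_k^\top\bar E_k=0$. For $k\ge2$, Lemma~\ref{lem:late} gives $\sigma_ku_ku_{k-1}^\top=\lambda\baru_k\baru_{k-1}^\top+o(1)$, and we take $A_k=\bar E_k$. For $k=1$, we have $W_1=u_1r^\top+E_1$ and
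\[
\ip{r}{\baru}=\sqrt{\sigma_1^2-\|\Pi r\|^2}=\lambda+o(1),\qquad\text{so}\qquad r=\lambda\baru+\xi+o(1).
\]
Thus $A_1=\baru_1\xi^\top+\bar E_1$ completes the second claim. The third follows from $w/\|w\|=r/\sigma_1$ and $\sigma_1=\lambda+o(1)$.

If $\cK=\{0\}$, then $\phi(\Pi w)\to\phi_*$ and Lemma~\ref{lem:phi} imply $\Pi w\to\barv$. Together with $\alpha\sim\ln t/\gamma$, this gives the fourth claim.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:margin}]
We have $\|W_k\|_F^2=\sigma_k^2+\|E_k\|_F^2$, so $\|W_k\|_F=\lambda+o(1)$, which gives the first claim. By \eqref{eq:kkt} and \eqref{eq:lnY},
\[
\gamma\alpha\ge\min_i\ip{w}{z_i}\ge-\ln(ns)\ge\gamma\alpha-C.
\]
Divide by $\|w\|\sim\ln t/\gamma$, and use
\[
\frac{\alpha}{\|w\|}=\Big(1-\frac{\|\Pi r\|^2}{\sigma_1^2}\Big)^{1/2}=1-\frac{\|\xi\|^2+o(1)}{2\lambda^2}.
\]
This gives the second claim. For the third, multiply the normalized margin by
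\[
\frac{\|w\|}{\prod_k\|W_k\|_F}=\prod_k\Big(1+\frac{\|E_k\|_F^2}{\sigma_k^2}\Big)^{-1/2}=1-\frac{\sum_k\|\bar E_k\|_F^2+o(1)}{2\lambda^2},
\]
and note that $\sum_k\|A_k\|_F^2=\|\xi\|^2+\sum_k\|\bar E_k\|_F^2$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:hessian}]
The formula for $\dot\sigma/\sigma$ follows from \eqref{eq:sigmadot} and Lemma~\ref{lem:late}. Let $\delta=(\delta_L,\ldots,\delta_1)$ have unit norm, and let $w_\delta$ be the derivative of $w$ along $\delta$. Put $g=-\nR(w)=\gamma s(u_0+O(\sigma^{-1/2}))$. Then $\nabla^2\cR(W)[\delta,\delta]=N-X$, where
\[
N=\frac1n\sum_i\ell''(\ip{w}{z_i})\ip{w_\delta}{z_i}^2,\qquad
X=2\sum_{j<k}b_k^\top\delta_kW_{k-1}\cdots W_{j+1}\delta_jW_{j-1}\cdots W_1g .
\]
Let $m_k=u_k^\top\delta_ku_{k-1}$ and $m=\sum_km_k$. Substitute $W_k=\sigma(u_ku_{k-1}^\top+O(1/\sigma))$ into $X$. In the terms with adjacent indices, insert $I=u_ju_j^\top+P_j$ between $\delta_{j+1}$ and $\delta_j$. This gives
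\[
\frac{X}{\gamma s\sigma^{L-2}}=2\sum_{j<k}m_jm_k+2\sum_{j=1}^{L-1}\ip{P_j\delta_{j+1}^\top u_{j+1}}{P_j\delta_ju_{j-1}}+O(\sigma^{-1/2}).
\]
The first term is at most $m^2$. The second is at most $\|\delta\|^2=1$, by $2\ip{x}{y}\le\|x\|^2+\|y\|^2$ and
\[
\|u_k^\top\delta_kP_{k-1}\|^2+\|P_k\delta_ku_{k-1}\|^2\le\|\delta_k\|_F^2 .
\]

The term $m^2$ is absorbed by $N$. Indeed, $\ell''(\ip{w}{z_i})\ge e^{-\ip{w}{z_i}}/2$, so Jensen's inequality gives $N\ge\frac s2\ip{w_\delta}{\mu}^2$. By \eqref{eq:F},
\[
\ip{w_\delta}{\mu}=\ip{F(W,\mu)}{\delta}=\gamma\sigma^{L-1}(m+O(\sigma^{-1/2})).
\]
Therefore, for $\sigma_0$ large,
\[
\gamma s\sigma^{L-2}m^2\le\frac{2s}{\gamma\sigma^L}\ip{w_\delta}{\mu}^2+Cs\sigma^{L-3}\le N+Cs\sigma^{L-3}.
\]
This proves the Hessian bound. A solution of the linearized equation $\dot\delta=-\nabla^2\cR(W)\delta$ then satisfies $\frac{d}{dt}\ln\|\delta\|\le(1+C\sigma^{-1/2})\dot\sigma/\sigma$, and integration gives the last claim.
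\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
The two asymptotic formulas follow from Theorem~\ref{thm:main} and Corollary~\ref{cor:margin} once $\xi\ne0$. The risk is analytic and nonconstant, so $\{\cR=\ell(0)\}$ is null. It therefore suffices to consider, for each $B$, the open set
\[
U=\{W:\|W\|<B,\ \cR(W)<\ell(0)\}.
\]
Its points have $w\ne0$, hence $b_1\ne0$, and so satisfy Assumption~\ref{ass:init}. The constants in the preceding lemmas are uniform over initializations in $U$.

Fix a unit vector $\zeta$ orthogonal to all support vectors. By \eqref{eq:kkt}, $\zeta\perp\baru$. Along each trajectory,
\[
f(W):=\ip{u_1}{W_1\zeta}=\ip{r}{\zeta}\longrightarrow\ip{\xi}{\zeta}.
\]
We show that this limit is nonzero almost everywhere in $U$.

For a unit vector $a\in\R^{d_1}$, let $\delta^a$ be the parameter direction with first layer $a\zeta^\top$ and all other layers zero. The part of $\cR$ coming from the support vectors is invariant under translation by $\delta^a$, so its Hessian annihilates $\delta^a$. The Hessian of the remaining part has norm $O(\sigma^{2L-2}s\sum_{i\notin S}q_i)$. With $H=\nabla^2\cR(W)$, Lemma~\ref{lem:late} gives
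\begin{equation}\label{eq:decouple}
H\delta^a=s\eps\qquad\text{uniformly in }a .
\end{equation}

Let $\rho\ge\sigma_0$ be a constant to be chosen. Write $\theta$ for any bound that tends to $0$ as $\rho\to\infty$, uniformly over $U$ and over time. Since $s\,dt=\kappa\,d\sigma$, we have $\int_{\sigma\ge\rho}s\|\eps\|\,dt\le\theta$.

Fix a point of $U$, and a time $T$ at which its trajectory has $\sigma>\rho$. Let $\hat u$ be the value of $u_1$ at that time. The time-$T$ map is a local diffeomorphism. So it maps some neighborhood $U_0\subset U$ of the point diffeomorphically onto an open ball $U_T$, on which $\sigma>\rho$ and $\ip{u_1}{\hat u}>3/4$.

Consider any trajectory with $W(T)\in U_T$. For $t\ge T$, let $\delta(t)$ be the derivative of $W(t)$ as $W(T)$ moves in the direction $\delta^{\hat u}$, and put $e=\delta-\delta^{\hat u}$. Then
\begin{equation}\label{eq:variation}
\dot e=-H\delta=-He-H\delta^{\hat u},\qquad e(T)=0 .
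\end{equation}
Variation of constants, Lemma~\ref{lem:hessian} and \eqref{eq:decouple} give $\|e(t)\|\le\theta\sigma(t)$.

The component $e_1\zeta$ obeys a better bound. By the symmetry of $H$,
\[
\Big|\frac{d}{dt}\ip{a}{e_1\zeta}\Big|=|\ip{H\delta^a}{\delta}|\le s\|\eps\|(1+\theta\sigma)
\]
for every unit $a$, and hence $\|e_1(t)\zeta\|\le\theta$.

The vector $u_1$ depends only on $W_2,\ldots,W_L$, where $\delta$ agrees with $e$. So its derivative $\partial_\delta u_1$ has norm $O(\|e\|/\sigma)\le\theta$. By Lemmas~\ref{lem:static} and~\ref{lem:late}, $\|W_1\zeta\|\le\|\Pi r\|+\|E_1\|=O(1)$ and $\|u_1(t)-u_1(T)\|\le\theta$. The derivative of $f(W(t))$ is therefore
\[
\ip{u_1(t)}{\hat u+e_1\zeta}+\ip{\partial_\delta u_1}{W_1\zeta}\ge\frac34-\theta\ge\frac12 ,
\]
once $\rho$ is fixed large enough.

This bound holds at every point of $U_T$ and for all $t\ge T$. Integrate it along a segment in $U_T$ parallel to $\delta^{\hat u}$, and let $t\to\infty$. It follows that $\ip{\xi}{\zeta}$ is strictly increasing along each such segment, so it has at most one zero there. As a pointwise limit of continuous functions, $\ip{\xi}{\zeta}$ is Borel measurable on $U_T$. By Fubini's theorem its zero set is null in $U_T$, and so is the preimage of that set in $U_0$. Countably many neighborhoods $U_0$ cover $U$.
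\end{proof}

\section{Omitted proofs from Section~\ref{sec:gd}}\label{app:gd}

The first lemma uses only the steps already taken, so it can be applied inductively.

\begin{lemma}\label{lem:prefix}
Suppose that $\|W(0)\|\le B$ and $\cR(W(0))\le\ell(0)$, and that the first $t$ steps satisfy $\eta_j\le\bar\eta$ and \eqref{eq:descent}. Then each of these steps has length at most $\sqrt{2\bar\eta\ell(0)}$, and $\|\Delta_k\|_*\le D:=B^2+2\bar\eta\ell(0)$ on the polygon through $W(0),\ldots,W(t)$. For $\lexp$ and $\llog$, moreover,
\[
\cR(W(t))\le Ce^{-c\sigma(t)^L},
\]
where $c$ and $C$ depend only on $L,n,\gamma,B,\bar\eta$.
\end{lemma}
\begin{proof}
Summing \eqref{eq:descent} gives $\sum_{j<t}\|W(j+1)-W(j)\|^2\le2\bar\eta\ell(0)$. Let $G=\nR(W)$. Since $G_kW_k^\top=W_{k+1}^\top G_{k+1}$, moving from $W$ to $W-aG$ changes $\Delta_k$ by exactly $a^2(G_kG_k^\top-G_{k+1}^\top G_{k+1})$. This has nuclear norm at most $\|aG\|^2$, which proves the first two claims.

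If $\sigma(j)\ge\sigma_0$, then \eqref{eq:descent} and \eqref{eq:gradlower} give
\begin{align*}
\cR(W(j+1))&\le\cR(W(j))\big(1-c\,\sigma(j)^{L-1}|\sigma(j+1)-\sigma(j)|\big)\\
&\le\cR(W(j))\exp\big(-c\,|\sigma(j+1)^L-\sigma(j)^L|\big),
\end{align*}
where the second line uses $\sigma(j+1)\le\sigma(j)+C\le C\sigma(j)$. Let $j_0\le t$ be the last index with $\sigma(j_0)\le\sigma_0$. If $j_0=t$, the last claim follows from $\cR\le1$. Otherwise, multiply the inequalities for $j_0<j<t$ and use $\sigma(j_0+1)\le\sigma_0+C$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:constant}]
Take $\bar\eta=1$, and suppose that \eqref{eq:descent} holds for the first $t$ steps. Let $M=\max\{1,\|W(t)\|\}$. By Lemmas~\ref{lem:static} and~\ref{lem:prefix},
\[
M^{2L-2}\cR(W(t))\le C_1
\]
for some $C_1\ge1$ depending only on $L,n,\gamma,B$. On the ball of radius $2M$ about the origin, the first and second derivatives of $W\mapsto w$ have norm at most $C_2M^{L-1}$, where $C_2\ge1$ depends only on $L$. Set $\eta_0=1/(12C_1C_2^2)$.

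Since $|\ell'|\le\ell$, the next step has length at most $\eta C_1C_2M^{1-L}\le1$, so it stays in this ball. Along it, $w$ moves by at most $\eta C_1C_2^2\le1$. As $\ln\ell$ is $1$-Lipschitz, the risk stays below $3\cR(W(t))$. Using $\ell''\le\ell$, at every point of the step
\[
\|\nabla^2\cR\|\le(C_2^2M^{2L-2}+C_2M^{L-1})\cdot3\cR(W(t))\le6C_1C_2^2\le\frac1{2\eta}.
\]
Taylor's theorem gives \eqref{eq:descent} for this step, which completes the induction.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:gd}]
Risk convergence follows the argument of \citet{jt19}. For $t\ge1$ we have $\cR(W(t))\le\cR(W(1))<\ell(0)$, so $\|w\|$ is bounded away from $0$. So is $\|b_1\|$: it is at least $\|w\|/\|W_1\|$ when $\sigma\le\sigma_0$, and at least $\sigma^{L-1}/2$ otherwise.

Suppose the risk stays above some $a>0$. Then the largest individual loss lies in $[a,n\ell(0)]$, so its argument lies in a compact interval, on which $|\ell'|$ is bounded away from $0$. Hence
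\[
\|\nR(W)\|\ge\|b_1\|\,\frac{\gamma}{n}\sum_i|\ell'(\ip{w}{z_i})|
\]
is bounded away from $0$. This contradicts \eqref{eq:descent} and $\tau_t\to\infty$. Thus $\cR\to0$, which forces $\|w\|\to\infty$ and $\sigma\to\infty$.

Let $\widetilde W(\tau)$ be the piecewise linear curve with $\widetilde W(\tau_t)=W(t)$. By Lemma~\ref{lem:prefix}, its segments have length $O(1)$ and it satisfies $\|\Delta_k\|_*\le D$. In particular $\sigma\to\infty$ along it. On the segment starting at $W(t)$, with $g=-\nR(w(t))$ and $\sigma\ge\sigma_0$, its velocity is
\[
F(W(t),g)=F(\widetilde W,g)+O(\sigma^{L-2}\|g\|).
\]
This is \eqref{eq:weak}. Along a segment $u_0$ changes by $O(1/\sigma)$, so \eqref{eq:path} extends from the iterates to the whole curve. The proof of Theorem~\ref{thm:general} thus applies to $\widetilde W$.

For $\lexp$ and $\llog$, Lemma~\ref{lem:prefix} gives $\cR(W(t))=\eps$. As in Lemma~\ref{lem:approx}, \eqref{eq:approx} holds at the start of each segment with large $\sigma$. The segment has length $O(\bar\eta\sigma^{L-1}\cR(W(t)))=\eps$. Along it, therefore, $W$, $w$, $\mu$ and $F(W,\mu)$ change by $\eps$, while $s$ changes by a factor $1+\eps$. So \eqref{eq:approx} holds on $\widetilde W$ whenever $\sigma\ge\sigma_0$. The proofs of Lemma~\ref{lem:late}, Theorem~\ref{thm:main} and Corollary~\ref{cor:margin} then apply to $\widetilde W$, and it remains to evaluate at $\tau=\tau_t$. The claim about constant step sizes follows from Lemma~\ref{lem:constant}.
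\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:gdlower}]
The proof of Theorem~\ref{thm:lower} uses continuous time in three places, and each has a discrete counterpart. Write $H_t=\nabla^2\cR(W(t))$.

First, the $T$-step map is a local diffeomorphism on $U$. Its Jacobian is a product of the matrices $I-\eta H_t$, which are invertible by Lemma~\ref{lem:constant}.

Second, the two displayed estimates in Lemma~\ref{lem:hessian} depend only on Lemmas~\ref{lem:static} and~\ref{lem:late} and on \eqref{eq:approx}, so they hold along $\widetilde W$. Since $\eta\|H_t\|\le1/2$, for $\sigma(t)\ge\sigma_0$ we get
\[
\ln\|I-\eta H_t\|\le\eta\gamma s\sigma^{L-2}(1+C\sigma^{-1/2})\le\int_{\sigma(t)}^{\sigma(t+1)}(1+Cx^{-1/2})\frac{dx}{x}.
\]
The last inequality holds, with a larger $C$, because $s$ and $\sigma$ change by factors $1+\eps$ along the segment. Hence the Jacobian of $W(t_1)\mapsto W(t_2)$ has norm at most $C\sigma(t_2)/\sigma(t_1)$ whenever $\sigma(t_1)\ge\sigma_0$.

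Third, \eqref{eq:variation} becomes
\[
e(t+1)=(I-\eta H_t)e(t)-\eta H_t\delta^{\hat u},\qquad e(T)=0,
\]
and one step changes $\ip{a}{e_1\zeta}$ by $-\eta\ip{H_t\delta^a}{\delta(t)}$. Equation \eqref{eq:decouple} is unchanged. Comparison with the integral along $\widetilde W$ gives $\sum_{t\ge T}\eta s\|\eps\|\le\theta$. So again $\|e(t)\|\le\theta\sigma(t)$ and $\|e_1(t)\zeta\|\le\theta$.

All constants are uniform over $U$ by Lemma~\ref{lem:prefix}. The derivative of $f(W(t))$ is therefore at least $1/2$ on $U_T$, and the same application of Fubini's theorem shows that $\ip{\xi}{\zeta}\ne0$ almost everywhere. The asymptotic formulas follow from Theorem~\ref{thm:gd} and $\ln(\eta t)\sim\ln t$.
\end{proof}

\end{document}
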